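# Exact sampling and tight query bounds for non-log-concave distributions with smooth Ornstein–Uhlenbeck trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu\propto e^{-V}$ be a distribution on $\mathbb R^d$, accessed through queries to $V$ and $\nabla V$. He, Lei, Shao and Zhang (2025) considered the following two conditions.

1. All marginals of the Ornstein–Uhlenbeck process started from $\mu$ have $L$-smooth potentials.
2. $\mathbf E_\mu\|X\|^2\le M$.

They gave a sampler with total variation error $\varepsilon$ that makes $(LM/\varepsilon)^{O(L)}$ queries in expectation. We remove the dependence on $\varepsilon$: a sample with law *exactly* $\mu$ can be drawn with $e^{O(L^2)}M^{2L+6}$ expected queries.

A factor $e^{\Omega(L^2)}$ is necessary. When $d$ and $L$ exceed a constant and $M\ge\max\{2d,L^7\}$, we show that for every $\varepsilon\in[0,1/32]$ the logarithm of the query complexity is
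$$\Theta\Big(\min\{d,L\}\cdot\big(\log M+\min\{L,\log(1/\varepsilon)\}\big)\Big).$$

We also show that condition 2 can be dropped. Condition 1 forces the second moment $M$ to be finite, and an algorithm that is given no bound on it reaches error $\varepsilon$ with $(e^LM)^{O(L)}\log(1/\varepsilon)$ expected queries.

## 1 Introduction

We consider algorithms that query a potential $V:\mathbb R^d\to\mathbb R$ and its gradient in order to sample from $\mu\propto e^{-V}$. Under a Poincaré or log-Sobolev inequality with a known constant, fast algorithms are available [CCSW22, CCDR26, GYH+26]. Without one, the problem can be exponentially hard. For $L$-smooth $V$ and second moment at most $M$, He and Zhang [HZ25] showed that error $\varepsilon$ in total variation costs $(LM/(d\varepsilon))^{\Theta(d)}$ queries.

Analyses of diffusion models, such as [CCL+23], often use a stronger smoothness condition. Let $\xi_t^{\mathsf{OU}}$ be the law at time $t$ of the Ornstein–Uhlenbeck (OU) process $\mathrm dX=-X\,\mathrm dt+\sqrt2\,\mathrm dB$ started from $\mu$.

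**Assumption 1.** For some $L\ge1$ and all $t\ge0$, the function $-\log\xi_t^{\mathsf{OU}}$ is twice differentiable and has an $L$-Lipschitz gradient.

**Assumption 2.** $\mathbf E_\mu\|X\|^2\le M$ for a given number $M\ge2$.

Under these assumptions, Huang, Zou, Dong, Ma and Zhang [HZD+24] obtained a quasi-polynomial sampler. The main theorem of He, Lei, Shao and Zhang [HLSZ25] lowered the expected number of queries to
$$\widetilde O\big(Ld\,(V(0)-\min V+d^2)\big)\cdot\Big(\frac{Ld+M}{\varepsilon^2}\Big)^{O(L+1)}.$$
By Lemma 5 below, this is $(LM/\varepsilon)^{O(L)}$. The power of $1/\varepsilon$ comes from their *late initialization*, which replaces a very noisy marginal by a Gaussian. They also prove functional inequalities, which permit higher accuracy, under the extra hypothesis that $\|X\|$ is sub-Gaussian. High-accuracy diffusion samplers such as [CCDR26] need estimates of the smoothed scores, which our oracle does not provide. This leaves the following question.

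> *Under Assumption 1, how much does accuracy cost, and is a moment assumption needed at all?*

### 1.1 Main results

We count queries in expectation, as in [HLSZ25]. Algorithms know $d$ and $L$, and may use exact real arithmetic and exact uniform and Gaussian random variables.

**Theorem 1.** Under Assumptions 1 and 2, there is an algorithm whose output has law exactly $\mu$ and whose expected number of queries is at most
$$\min\big\{e^{O(L^2)}M^{2L+6},\ (e^LM)^{O(d)}\big\}.$$

For $L=O(1)$ and $M=\mathrm{poly}(d)$, the $\mathrm{poly}(d,1/\varepsilon)$ bound of [HLSZ25] becomes $\mathrm{poly}(d)$ with no error. Our second result removes the moment assumption.

**Theorem 2.** Assumption 1 implies that $M:=\max\{2,\mathbf E_\mu\|X\|^2\}$ is finite. Under Assumption 1 alone, there is an algorithm that takes only $d$, $L$ and $\varepsilon\in(0,1/2]$ as input, has total variation error at most $\varepsilon$, and makes $(e^LM)^{O(L)}\log(1/\varepsilon)$ queries in expectation.

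This algorithm must decide from its queries that it has missed no distant part of $\mu$. Smoothness of $V$ alone never allows such a conclusion.

The factor $e^{L^2}$ is inherent. Let $\mathsf Q(d,L,M,\varepsilon)$ be the infimum, over algorithms with error at most $\varepsilon$ on all targets satisfying both assumptions, of the worst expected number of queries on such a target. We read $\log(1/0)$ as $\infty$.

**Theorem 3.** There are universal constants $c,C>0$ such that, for $d,L\ge C$, $M\ge\max\{2d,L^7\}$ and $\varepsilon\in[0,1/32]$,
$$\log\mathsf Q(d,L,M,\varepsilon)\ge c\min\{d,L\}\cdot\big(\log M+\min\{L,\log(1/\varepsilon)\}\big).$$

**Corollary 4.** In the same range, this bound is tight up to a universal constant factor.

*Proof.* For $\varepsilon\le e^{-L}$, use Theorem 1. For larger $\varepsilon$, the algorithms of [HLSZ25] and [HZ25] give $(LM/\varepsilon)^{O(\min\{d,L\})}$, and $L\le M$. ∎

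Thus the cost of accuracy grows until $\varepsilon=e^{-\Theta(L)}$ and then saturates. We do not optimize the constants in the exponents, and we claim no improved upper bound for constant $\varepsilon$ when $M$ is known.

### 1.2 Technical overview

**From a local test to exponential tails.** Suppose that the output of late initialization lies, with probability $1-e^{-\Theta(L)}$, in a ball that is $e^{\Theta(L)}$ times smaller than the noise scale. We prove that $\mu$ then has exponential tails at that scale. The proof follows the set where the likelihood ratio of the noisy marginal to a Gaussian is large. Each doubling of the noise variance nearly squares the measure of this set, by hypercontractivity, at the price of a slightly higher level. This is a level-set iteration in the style of De Giorgi [DG57]. Its hypothesis can be tested by sampling, which leads to Theorem 2.

**From mixing to exactness.** The tail bound gives a weak Poincaré inequality in the sense of [RW01]. Hence the restricted Gaussian dynamics mixes on a finite family of small cubes that carries almost all the mass. We remove the remaining error with an expensive branch that is taken with exponentially small probability.

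Göbel, Liu, Manurangsi and Pappik [GLMP24] used such a branch for finite chains whose transition matrix can be computed. Our transition probabilities are integrals that can only be sampled, so we combine a matrix identity with a Bernoulli factory. Earlier uses of Bernoulli factories in perfect simulation include [AGT92, FH12, LDŁ14].

**The hard instances.** As in [HZ25], we hide mass in a set that queries are unlikely to hit. An isolated narrow bump would violate Assumption 1. We use a truncated Riesz product instead, drawing on the classical fact that doubling measures can be singular [BA56].

### 1.3 Organization

Section 2 collects the tools and Section 3 proves the tail bound. Sections 4, 5 and 6 prove Theorems 1, 2 and 3. The appendices contain two routine proofs.

## 2 Preliminaries

### 2.1 Notations

We put $\kappa=L+1$ and $T=2\kappa d$, and identify distributions with their densities. We write $\gamma=\mathcal N(0,I)$, $Z\sim\gamma$ and $\operatorname{osc}f=\sup f-\inf f$. All implicit constants are universal. We often use $\mathsf{TV}(\mathcal N(v,I),\gamma)\le\|v\|/2$.

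The next lemma is proved in Appendix A.

**Lemma 5.** Let $\nu=e^{-U}$ be a probability density with $\kappa$-smooth $U$. Then:

(a) $\sup\nu\le\kappa^{d/2}$.

If moreover $\mathbf E_\nu\|X\|^2\le M$, then:

(b) $d\le\kappa M$ and $\|\nabla U(0)\|\le\kappa\sqrt M$;

(c) $\nu(0)\ge\frac12e^{-3\kappa M}(8M)^{-d/2}$;

(d) $\mathcal N(0,\frac1{2\kappa}I)\le2e^{4\kappa M}(8\kappa M)^{d/2}\,\nu$ pointwise.

### 2.2 The stochastic localization process

For $s>0$ and $\theta\in\mathbb R^d$, let
$$F_s(\theta)=\mathbf E_\mu e^{\langle\theta,X\rangle-s\|X\|^2/2},\qquad\nu_{s,\theta}(x)=\frac{\mu(x)\,e^{\langle\theta,x\rangle-s\|x\|^2/2}}{F_s(\theta)}.$$
Let $X\sim\mu$ and let $B$ be an independent Brownian motion. The observation $sX+B(s)$ has density $\xi_s=F_s\cdot\mathcal N(0,sI)$, and the posterior of $X$ given the value $\theta$ is $\nu_{s,\theta}$. The gradient and Hessian of $\log F_s$ are the mean and covariance of $\nu_{s,\theta}$.

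For $s=1/(e^{2t}-1)$, the observation divided by $\sqrt{s(1+s)}$ has law $\xi_t^{\mathsf{OU}}$. As in [HLSZ25, Section 3], this gives
$$\nabla^2\log\xi_t^{\mathsf{OU}}(y)=(1+s)\big(s\operatorname{cov}(\nu_{s,\theta})-I\big),\qquad\theta=\sqrt{s(1+s)}\,y.\tag{1}$$
Assumption 1 therefore implies
$$\operatorname{cov}(\nu_{s,\theta})\preceq\Big(\frac1s+\frac L{s(1+s)}\Big)I\preceq\frac\kappa sI\qquad\text{for all }s>0,\ \theta\in\mathbb R^d.\tag{2}$$

For a distribution $\nu$, put $\mathcal E_u^\nu(f)=\mathbf E\operatorname{Var}[f(X)\mid uX+B(u)]$ with $X\sim\nu$. We use the approximate conservation of variance in the following form.

**Lemma 6** ([CE25]; [HLSZ25, Sections 4.2 and 5.1]). Suppose (2) holds. For $0<s\le1$, $\nu=\nu_{s,\theta}$ and bounded $f$,
$$\operatorname{Var}_\nu f\le T(1+1/s)^\kappa\,\mathcal E_T^\nu(f),\qquad\mathcal E_s^\mu(f)\le T(1+1/s)^\kappa\,\mathcal E_T^\mu(f).$$

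*Proof.* The cited result states that for $u>0$,
$$\operatorname{Var}_\nu f\le\frac{s+u}s\exp\Big(\int_s^{s+u}\frac{L\,\mathrm dv}{v(1+v)}\Big)\mathcal E_u^\nu(f).$$
The exponential is at most $(1+1/s)^L$. For the first claim take $u=T$. For the second take $u=T-s$ and average over $\theta\sim\xi_s$. ∎

### 2.3 The restricted Gaussian dynamics

The restricted Gaussian dynamics, or proximal sampler [LST21], for a target $\nu$ has the following kernel $\mathbf P$. From $x$, draw $\theta=Tx+B(T)$, and move to a sample from the density proportional to $\nu(x')e^{\langle\theta,x'\rangle-T\|x'\|^2/2}$. This kernel is reversible with respect to $\nu$. The next lemma is proved in Appendix B.

**Lemma 7.** Let $\nu$ have a $\kappa$-smooth potential and second moment at most $M$, where $M\ge2$. Suppose that, for some $\tau\ge1$, $\zeta\ge0$ and all bounded $f$,
$$\operatorname{Var}_\nu f\le\tau\,\mathcal E_T^\nu(f)+\zeta(\operatorname{osc}f)^2.$$
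If $\nu_0\le W\nu$, then $\mathsf{TV}(\nu_0\mathbf P^n,\nu)\le\frac W2\sqrt{e^{-n/\tau}+\zeta}$. The $n$ steps can be simulated exactly with $O(n\log(W\kappa M))$ expected queries.

### 2.4 Hypercontractivity and Bernoulli factories

Let $\mathcal Uf(z)=\mathbf Ef((z+Z)/\sqrt2)$. Nelson's theorem [Nel73] states that
$$\|\mathcal Uf\|_{L^{2q-1}(\gamma)}\le\|f\|_{L^q(\gamma)}\qquad(q\ge1).\tag{3}$$

**Lemma 8** ([Hub16, Theorem 1]). For each $a\in(0,1)$ there is an algorithm that, given independent flips of a coin with unknown bias $p\le(1-a)/2$, outputs a flip with bias exactly $2p$. It uses at most $19/a$ flips in expectation.

## 3 The tails of the target distribution

Assumption 1 is in force in Sections 3–5. Let
$$\bar\mu_s=\mathbf E_{\theta\sim\mathcal N(0,sI)}\,\nu_{s,\theta}.$$
Apart from a slightly different Gaussian variance, this is the law targeted by late initialization in [HLSZ25]. Since $\mu=\mathbf E_{\theta\sim\xi_s}\nu_{s,\theta}$,
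$$\mathsf{TV}(\bar\mu_s,\mu)\le\mathsf{TV}(\mathcal N(0,sI),\xi_s)\le\mathbf E_\mu\min\{1,\sqrt s\|X\|\}.\tag{4}$$
Put $\delta=e^{-C_0\kappa}\le1/16$, where the universal constant $C_0$ is fixed in the next proof, and define
$$p(s)=\bar\mu_s\big(\|x\|>\delta/\sqrt s\big).$$

### 3.1 From a local test to exponential moments

The following theorem assumes no moment bound.

**Theorem 9.** If $p(s_0)\le\delta$, then $\mathbf E_\mu e^{\langle\theta,X\rangle}\le4$ for all $\|\theta\|\le\sqrt{s_0}$.

*Proof.* Let $\mathcal B$ be the centered ball of radius $r=\delta/\sqrt{s_0}$, and let $b$ be the mean of $\mu(\cdot\mid\mathcal B)$. Then $\|b\|\le r$ and $\mathbf E[\|X-b\|^2\mid\mathcal B]\le r^2$. For $0<u\le s_0$, define
$$G_u(\theta)=\frac1{\mu(\mathcal B)}\int e^{\langle\theta,x-b\rangle-u\|x-b\|^2/2}\mu(x)\,\mathrm dx.$$
Let $G_u^\circ$ be the same expression with the integral restricted to $\mathcal B$.

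Jensen's inequality gives $G_u\ge G_u^\circ\ge e^{-ur^2/2}\ge e^{-1}$. Hence $\varphi=1+\log G_u$ is nonnegative. Its Hessian is $\operatorname{cov}(\nu_{u,\theta+ub})\preceq(\kappa/u)I$, so
$$0\le\varphi\Big(\theta-\frac u\kappa\nabla\varphi(\theta)\Big)\le\varphi(\theta)-\frac u{2\kappa}\|\nabla\varphi(\theta)\|^2.$$
That is,
$$\|\nabla\log G_u\|^2\le\frac{2\kappa}u(1+\log G_u).\tag{5}$$

*Step 1: a large value persists with probability $e^{-O(\kappa)}$.* We claim that there is a universal $C_1$ such that, for $s\le s_0$, $\eta\in[2,3]$ and $a\in(0,1]$,
$$G_{s/2}(\theta)\ge\eta+a\quad\Longrightarrow\quad\Pr\big[G_s(\theta+\sqrt{s/2}\,Z)>\eta\big]\ge a\,2^{-C_1\kappa-1}.\tag{6}$$

The function $G$ satisfies $\partial_uG+\frac12\operatorname{tr}\nabla^2G=0$. Therefore $Y_u=G_u(\theta+B(u)-B(s/2))$ is a continuous local martingale on $[s/2,s]$. By (5),
$$\mathrm d\langle Y\rangle_u\le\frac{2\kappa}uY_u^2(1+\log Y_u)\,\mathrm du.$$
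Let $\chi(y)=\tanh(y-\eta)$, so that $\chi''(y)=-2\chi(y)\operatorname{sech}^2(y-\eta)$. Set
$$C_1=\sup_{\eta\in[2,3],\ y\ge\eta}2y^2(1+\log y)\operatorname{sech}^2(y-\eta)<\infty.$$
While $Y_u\ge\eta$, Itô's formula shows that the drift of $\chi(Y_u)$ is at least $-(C_1\kappa/u)\chi(Y_u)$. So $u^{C_1\kappa}\chi(Y_u)$, stopped when $Y$ first hits $\eta$, is a bounded submartingale. Its final value is at most $s^{C_1\kappa}\mathbf 1\{Y_s>\eta\}$. Thus
$$\tanh a\le2^{C_1\kappa}\Pr[Y_s>\eta],$$
and $\tanh a\ge a/2$ gives (6).

*Step 2: a recursion for the level sets.* For $j\ge0$, put
$$s_j=2^{-j}s_0,\qquad\eta_j=3-\frac1{j+1},\qquad A_j=\{z:G_{s_j}(\sqrt{s_j}\,z)>\eta_j\}.$$
Also put $q_j=(j+2)^2$ and $\ell_j=\log(2^{C_1\kappa+1}q_j)$. Since $\eta_{j+1}-\eta_j\ge1/q_j$, (6) shows that $\mathcal U\mathbf 1_{A_j}\ge e^{-\ell_j}$ on $A_{j+1}$. Markov's inequality and (3) give
$$\gamma(A_{j+1})\le e^{2q_j\ell_j}\,\gamma(A_j)^{2-1/q_j}.\tag{7}$$
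Let $H=\sup_j6q_j^2\ell_j2^{-j}$. Then $4\le H=O(\kappa)$. We fix $C_0$ so that $6\delta\le e^{-H}$.

*Step 3: the first level set is small.* We have
$$G_{s_0}(\theta)=\frac{G_{s_0}^\circ(\theta)}{\nu_{s_0,\theta+s_0b}(\mathcal B)}.$$
So $G_{s_0}(\theta)>2$ implies that $G_{s_0}^\circ(\theta)>3/2$ or $\nu_{s_0,\theta+s_0b}(\mathcal B^c)>1/4$. We bound both probabilities for $\theta=\sqrt{s_0}Z$.

The function $z\mapsto G_{s_0}^\circ(\sqrt{s_0}z)$ is the density with respect to $\gamma$ of $\sqrt{s_0}(X-b)+Z$, where $X\sim\mu(\cdot\mid\mathcal B)$. This law is within total variation $\delta/2$ of $\gamma$. So the first event has probability at most $\delta$.

Without the shift $s_0b$, the second event has probability at most $4p(s_0)\le4\delta$. The shift changes this by at most $\sqrt{s_0}\|b\|/2\le\delta/2$. Hence $\gamma(A_0)\le6\delta\le e^{-H}$.

*Step 4: iteration.* Let $c_j=\frac12+\frac1{j+2}$, so that $c_j\le c_0=1$ and $c_j-c_{j+1}\ge2/(3q_j)$. We show by induction that $\gamma(A_j)\le\exp(-c_j2^jH)$. Step 3 is the base case. By (7) and the definition of $H$,
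$$-\log\gamma(A_{j+1})\ge\Big(2-\frac1{q_j}\Big)c_j2^jH-\frac{2^jH}{3q_j}\ge\Big(c_j-\frac2{3q_j}\Big)2^{j+1}H\ge c_{j+1}2^{j+1}H.$$

*Step 5: the limit.* Fix $\|\theta\|\le\sqrt{s_0}$. The density of $\mathcal N(v,I)$ with respect to $\gamma$ has $L^2(\gamma)$ norm $e^{\|v\|^2/2}$. By Cauchy–Schwarz,
$$\Pr\big[G_{s_j}(\theta+\sqrt{s_j}Z)>3\big]\le e^{\|\theta\|^2/(2s_j)}\gamma(A_j)^{1/2}\le\exp(2^{j-1}-2^{j-2}H)\to0.$$
Since $\Pr[\|Z\|^2\le2d]\ge1/2$, there are points $\theta_j\to\theta$ with $G_{s_j}(\theta_j)\le3$ for all large $j$. Fatou's lemma gives $\mathbf E_\mu e^{\langle\theta,X-b\rangle}\le3\mu(\mathcal B)\le3$. Finally, $e^{\langle\theta,b\rangle}\le e^\delta\le4/3$. ∎

**Corollary 10.** The second moment of $\mu$ is finite. If Assumption 2 holds and $\rho=\delta^2/\sqrt M$, then $p(s)\le\delta/8$ for all $s\le\rho^2$, and
$$\mathbf E_\mu e^{\langle\theta,X\rangle}\le4\quad(\|\theta\|\le\rho),\qquad\mu(x)\le4\kappa^{d/2}e^{-\rho\|x\|}\quad(x\in\mathbb R^d).\tag{8}$$

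*Proof.* By (4),
$$p(s)\le\mu(\|x\|>\delta/\sqrt s)+\mathbf E_\mu\min\{1,\sqrt s\|X\|\}.$$
This tends to zero with $s$, so Theorem 9 applies at some scale and all moments are finite.

Under Assumption 2 and for $s\le\rho^2$, the right side is at most $sM/\delta^2+\sqrt{sM}\le2\delta^2\le\delta/8$. Theorem 9 gives the first part of (8). For the second, apply Lemma 5(a) to the density proportional to $\mu e^{\langle\theta,\cdot\rangle}$, with $\theta$ of length $\rho$ in the direction of $x$. ∎

### 3.2 A weak Poincaré inequality

**Lemma 11.** Under Assumption 2, for $s\le\rho^2/200$ and bounded $f$,
$$\operatorname{Var}_\mu f\le(1+2\kappa)\,\mathcal E_s^\mu(f)+4\cdot5^de^{-\rho^2/(32s)}(\operatorname{osc}f)^2.$$

*Proof.* Let $\|\theta\|\le\rho/2$. By Jensen's inequality, $F_s(\theta)\ge\exp(-\|\theta\|\sqrt M-sM/2)\ge1/e$. For a unit vector $v$, apply $y^2\le e^y+e^{-y}$ with $y=\rho\langle v,x\rangle/2$. With (8), this gives
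$$\mathbf E_{\nu_{s,\theta}}\langle v,X\rangle^2\le32e/\rho^2\le1/(2s).$$
So $\xi_s$ is $\frac1{2s}$-strongly log-concave on the ball $\{\|\theta\|\le\rho/2\}$. By the Brascamp–Lieb inequality [BL76], its normalized restriction to this ball has Poincaré constant at most $2s$.

Let $\bar f(\theta)=\mathbf E_{\nu_{s,\theta}}f$. Its gradient is $\operatorname{Cov}_{\nu_{s,\theta}}(f,X)$, so (2) gives $\|\nabla\bar f\|^2\le\frac\kappa s\operatorname{Var}_{\nu_{s,\theta}}f$. Comparing $\bar f$ with its mean over the ball, we obtain
$$\operatorname{Var}_\mu f=\mathcal E_s^\mu(f)+\operatorname{Var}_{\xi_s}\bar f\le(1+2\kappa)\,\mathcal E_s^\mu(f)+\xi_s(\|\theta\|>\rho/2)(\operatorname{osc}f)^2.$$

For a unit vector $v$ and $\lambda=\rho/(4s)$, (8) gives $\mathbf E_{\xi_s}e^{\lambda\langle v,\theta\rangle}\le4e^{\lambda^2s/2}$. Hence $\xi_s(\langle v,\theta\rangle>\rho/4)\le4e^{-\rho^2/(32s)}$. A union bound over a $\frac12$-net of the sphere with at most $5^d$ points finishes the proof. ∎

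## 4 The exact sampler

In this section Assumption 2 holds and $\rho=\delta^2/\sqrt M$. Let
$$\Delta=C_2\kappa^2M\log M,\qquad R=\frac{10\Delta}\rho,\qquad h=\frac1{3\kappa R\sqrt d},\qquad\beta=e^{-12\Delta}.$$
Recall that $d\le\kappa M$ and $\log(1/\rho)=O(\kappa\log M)$. For a large enough universal $C_2$, we have $\Delta\ge\max\{3,2d\}$, and Lemma 5(c) and (8) give
$$\mu(0)\ge e^{-\Delta},\qquad\mu(x)\le e^{\Delta-\rho\|x\|}\mu(0),\qquad\int e^{-\rho\|x\|/2}\,\mathrm dx\le e^\Delta,\qquad(3R/h)^d\le e^\Delta.\tag{9}$$
For the last two bounds, note that the integral is at most $(4\sqrt d/\rho)^d$ and that $\log(R/h)=O(\kappa\log M+\log C_2)$. The last bound implies $h^d\ge e^{-\Delta}$.

### 4.1 The reduction to a finite chain

For $i\in h\mathbb Z^d$, let $\square_i=i+[-h/2,h/2)^d$. Define
$$\mathcal S=\{i\in h\mathbb Z^d:V(i)\le V(0)+9\Delta\},\qquad\mathcal X=\bigcup_{i\in\mathcal S}\square_i,\qquad\pi(i)=\frac{\mu(\square_i)}{\mu(\mathcal X)}\quad(i\in\mathcal S).$$
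We have $0\in\mathcal S$, and membership in $\mathcal X$ can be tested with $O(1)$ queries. Let $g$ be the probability density proportional to $e^{-\rho\|x\|/2}$.

**Lemma 12.** For $i\in\mathcal S$, we have $\|i\|\le R$ and $\mu(\square_i)\ge\beta$, and $V$ varies by at most $1$ on $\square_i$. For $y\in\square_0$ and $x\notin\mathcal X$,
$$\alpha(y,x):=\frac{e^{V(y)-V(x)}}{h^dg(x)}\le e^{-\Delta}.$$
Moreover, $\mu(\mathcal X^c)\le e^{-\Delta}$.

*Proof.* The bound $\|i\|\le R$ follows from (9). By Lemma 5(b), $\|\nabla V\|\le3\kappa R$ on the ball of radius $R+1$. So $V$ varies by at most $1$ on every cube that meets the ball of radius $R$. For $i\in\mathcal S$, this gives $\mu(\square_i)\ge h^d\mu(0)e^{-9\Delta-1}\ge\beta$.

Every $x\notin\mathcal X$ satisfies $\mu(x)\le e^{1-9\Delta}\mu(0)$. If $\|x\|\le R$, this follows by comparison with the center of its cube. Otherwise it follows from (9). The geometric mean of this bound and the second bound in (9) gives
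$$\mu(x)/\mu(0)\le e^{1/2-4\Delta-\rho\|x\|/2}\le e^{1/2-3\Delta}g(x).$$
Since $\mu(y)\ge\mu(0)/e$, we get $\alpha(y,x)\le e^{3/2-2\Delta}\le e^{-\Delta}$. This says that $\mu(x)\le e^{-\Delta}h^d\mu(y)g(x)$. Average over $y\in\square_0$ and integrate over $x\notin\mathcal X$ to get the last claim. ∎

For $i\in\mathcal S$, we can sample from $\mu(\cdot\mid\square_i)$ with $O(1)$ expected queries. We propose a uniform $x\in\square_i$ and accept it with probability $e^{V(i)-V(x)-1}\in[e^{-2},1]$.

Let $\mathbf P$ be the restricted Gaussian dynamics for $\mu$, and set
$$s=\frac{\rho^2}{900\Delta},\qquad\tau=(1+2\kappa)\,T(1+1/s)^\kappa,\qquad n=\lceil26\Delta\tau\rceil.$$
Define a chain $\mathbf K_0$ on $\mathcal S$ as follows. From $i$, draw a point from $\mu(\cdot\mid\square_i)$ and run $n$ steps of $\mathbf P$. If the endpoint lies in $\square_j$ with $j\in\mathcal S$, move to $j$. Otherwise stay at $i$. Let $\mathbf K=\mathbf K_0^{50}$.

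**Lemma 13.** We have $\pi\mathbf K=\pi$ and $|\mathbf K(i,j)-\pi(j)|\le\beta^2/2$ for all $i,j\in\mathcal S$. From any state, one step of $\mathbf K$ costs $O(\Delta^2\tau)$ expected queries.

*Proof.* For $i\ne j$,
$$\pi(i)\mathbf K_0(i,j)=\frac1{\mu(\mathcal X)}\int_{\square_i}\mathbf P^n(x,\square_j)\mu(x)\,\mathrm dx.$$
This is symmetric in $i$ and $j$, so $\mathbf K_0$ is reversible with respect to $\pi$.

By Lemmas 6 and 11, Lemma 7 applies to $\mu$ with this $\tau$ and $\zeta=e^{-26\Delta}$. By Lemma 12, we may take $W=e^{12\Delta}$. The endpoint of the $n$ steps is therefore within $e^{-\Delta}$ of $\mu$, and within $2e^{-\Delta}$ of $\mu(\cdot\mid\mathcal X)$.

It follows that any two rows of $\mathbf K_0$ are within $4e^{-\Delta}\le e^{-\Delta/2}$ in total variation. This contraction coefficient is submultiplicative, so $\mathsf{TV}(\mathbf K(i,\cdot),\pi)\le e^{-25\Delta}\le\beta^2/2$. The cost is $O(n\Delta)$ by Lemma 7. ∎

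### 4.2 Removing the mixing error

Let $\Pi$ be the matrix whose rows all equal $\pi$, and let
$$\mathbf R=\Pi-\beta^{-1}(\mathbf K-\Pi).$$

**Lemma 14.** The matrix $\mathbf R$ is stochastic, its entries are at least $\beta/2$, and
$$\Pi=\frac{\mathbf K^5+\beta^5\mathbf R^5}{1+\beta^5}.\tag{10}$$
One step of $\mathbf R$ can be simulated exactly with $O(\beta^{-4}\Delta^2\tau)$ expected queries.

*Proof.* The rows of $\mathbf R$ sum to one, and $\mathbf R(i,j)\ge\pi(j)-\beta/2\ge\beta/2$. We have $\Pi^2=\Pi$ and $\Pi(\mathbf K-\Pi)=(\mathbf K-\Pi)\Pi=0$. Hence
$$\mathbf K^5=\Pi+(\mathbf K-\Pi)^5,\qquad\mathbf R^5=\Pi-\beta^{-5}(\mathbf K-\Pi)^5,$$
which proves (10).

To simulate $\mathbf R(i,\cdot)$, first query the at most $e^\Delta$ grid points in $[-R,R]^d$. This lists $\mathcal S$. After that, a sample from $\pi$ costs $O(1)$ expected queries: choose $j\in\mathcal S$ with probability proportional to $e^{-V(j)}$, make one rejection trial in $\square_j$ as above, and start again if it fails.

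For $j\in\mathcal S$, put
$$r_j=\frac\beta{1+\beta}\mathbf R(i,j)=\pi(j)-\frac{\mathbf K(i,j)}{1+\beta}\ge\frac{\beta^2}4.$$
We build a coin of bias $r_j$ by reducing subtraction to doubling, as in [NP05]. One draw from $\pi$ or from $\mathbf K(i,\cdot)$ yields a coin of bias
$$\frac{1-r_j}2=\frac12\big(1-\pi(j)\big)+\frac12\cdot\frac{\mathbf K(i,j)}{1+\beta}.$$
Lemma 8 doubles this bias with $O(\beta^{-2})$ flips, and negating the result gives bias $r_j$.

Now propose a uniform $j\in\mathcal S$ and accept it with probability $r_j$. The accepted state has law $\mathbf R(i,\cdot)$. Since $|\mathcal S|\le1/\beta$ and $\sum_jr_j\ge\beta/2$, the expected number of proposals is at most $2\beta^{-2}$. Every draw uses fresh randomness and has uniformly bounded expected cost, so the bounds on the expected costs multiply. ∎

### 4.3 The algorithm and the proof of Theorem 1

**Algorithm 1.** Repeat the following round until it produces an output.

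1. With probability $1/(1+\beta^5)$, run five steps of $\mathbf K$ from $0$. Otherwise run five steps of $\mathbf R$ from $0$. Let $i$ be the final state.
2. Draw $Y\sim\mu(\cdot\mid\square_i)$. With probability $1/2$, output $Y$.
3. Otherwise draw $Y'\sim g$. If $Y\in\square_0$ and $Y'\notin\mathcal X$, output $Y'$ with probability $\alpha(Y,Y')$.

*Proof of Theorem 1.* By (10), $i\sim\pi$, so $Y\sim\mu(\cdot\mid\mathcal X)$. A round outputs a point $x\in\mathcal X$ with density $\mu(x)/(2\mu(\mathcal X))$. It outputs a point $x\notin\mathcal X$ with density
$$\frac12g(x)\int_{\square_0}\frac{\mu(y)}{\mu(\mathcal X)}\cdot\frac{\mu(x)}{\mu(y)h^dg(x)}\,\mathrm dy=\frac{\mu(x)}{2\mu(\mathcal X)}.$$
So the output has law exactly $\mu$, and the expected number of rounds is at most two.

The branch that uses $\mathbf R$ has probability at most $\beta^5$. By Lemmas 13 and 14, a round therefore costs $O(\Delta^2\tau)$ expected queries. Since $1+1/s\le e^{O(\kappa)}M^2\log M$ and $d\le\kappa M$,
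$$\Delta^2\tau\le e^{O(\kappa^2)}M^{2\kappa+3}(\log M)^{\kappa+2}\le e^{O(L^2)}M^{2L+6}.$$
The last step uses $(\log M)^a\le a^aM$.

For the second bound, query all $(3R/h)^d=(e^LM)^{O(d)}$ or fewer grid points in $[-R,R]^d$, and let $x_*$ minimize $V$ among them. The ball of radius $\sqrt{2M}$ has mass at least $1/2$ and volume at most $(8M)^{d/2}$. Hence $\mu(x_*)\ge\frac1{2e}(8M)^{-d/2}$. By (8),
$$e^{V(x_*)-V(x)}\le8e(8\kappa M)^{d/2}e^{-\rho\|x\|}.$$
Rejection sampling with this envelope is exact. Its expected number of trials is $\mu(x_*)$ times the integral of the envelope, which is $(e^LM)^{O(d)}$ by Lemma 5(a). ∎

## 5 Sampling without a moment bound

### 5.1 Late initialization with an unknown second moment

To test the hypothesis of Theorem 9, we need samples from $\bar\mu_s$ without knowing $M$. Let $D=\kappa d+\|\nabla V(0)\|$, which is known after one query.

**Lemma 15.** For $0<s\le1$ and $0<\eta\le1/2$, one can sample within total variation $\eta$ of $\bar\mu_s$ with $(D/s)^{O(\kappa)}\log(1/\eta)$ expected queries, using no moment bound on $\mu$.

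*Proof.* Let $m_u$ be the mean of $\nu_{u,0}$, and put $Y=X-m_u$ for $X\sim\nu_{u,0}$. Differentiation gives
$$\frac{\mathrm dm_u}{\mathrm du}=-\frac12\operatorname{Cov}(X,\|X\|^2)=-\operatorname{cov}(\nu_{u,0})\,m_u-\frac12\mathbf E\big[Y\|Y\|^2\big].$$
Since (2) holds for every tilt, $\log\mathbf Ee^{\langle v,Y\rangle}\le\kappa\|v\|^2/(2u)$ for all $v$. Thus $\mathbf E\|Y\|^3=O((\kappa d/u)^{3/2})$, and almost everywhere
$$-\frac{\mathrm d}{\mathrm du}\big(u^\kappa\|m_u\|\big)\le O\big((\kappa d)^{3/2}\big)\,u^{\kappa-3/2}.$$

At $u=2\kappa$, the potential $U$ of $\nu_{u,0}$ is $\kappa$-strongly convex. Integration by parts gives
$$d=\mathbf E\langle X,\nabla U(X)\rangle\ge\kappa\mathbf E\|X\|^2-\|\nabla V(0)\|\,\mathbf E\|X\|,$$
so $\|m_{2\kappa}\|\le D$. Integrating the differential inequality from $s$ to $2\kappa$ yields $\|m_s\|\le(D/s)^{O(\kappa)}$.

By (2), the mean of $\nu_{s,\theta}$ is within $\kappa\|\theta\|/s$ of $m_s$, and its covariance has trace at most $\kappa d/s$. Its second moment therefore has the known upper bound
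$$M_\theta=(D/s)^{O(\kappa)}(1+\|\theta\|^2).$$

Draw $\theta\sim\mathcal N(0,sI)$. The potential of $\nu_{s,\theta}$ is $\kappa$-smooth. Run its restricted Gaussian dynamics from $\mathcal N(0,\frac1{2\kappa}I)$. Lemma 5(d), applied with $M_\theta$, supplies $W$. Lemma 6 supplies $\tau=T(1+1/s)^\kappa$ and $\zeta=0$. By Lemma 7, $\lceil2\tau\log(W/\eta)\rceil$ steps give error at most $\eta$. Their cost is at most $(D/s)^{O(\kappa)}\log(1/\eta)$ times a fixed polynomial in $\|\theta\|$. Averaging over $\theta$ completes the proof. ∎

### 5.2 The algorithm and the proof of Theorem 2

Let $N(M)=e^{O(L^2)}M^{2L+6}$ be the bound proved for Algorithm 1.

**Algorithm 2.** For $j=1,2,\dots$, set $s_j=2^{-j}$ and do the following.

1. Use Lemma 15 to draw $\lceil8\delta^{-2}(j^2+\log(1/\varepsilon))\rceil$ independent samples, each within $\delta/8$ of $\bar\mu_{s_j}$.
2. If more than a $\delta/2$ fraction of them have norm above $\delta/\sqrt{s_j}$, continue to the next $j$.
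3. Otherwise run Algorithm 1 with moment bound $M_j=8d/s_j$ and return its output. Abort and return $0$ if it would exceed $2N(M_j)/\varepsilon$ queries.

The bound $M_j$ may be wrong, so we clip all acceptance probabilities at one.

*Proof of Theorem 2.* The second moment is finite by Corollary 10. Call $j$ *valid* if $p(s_j)\le\delta$. For valid $j$, Theorem 9 and $y^2\le e^y+e^{-y}$ give $\mathbf E_\mu\|X\|^2\le M_j$.

Conditionally on reaching round $j$, Hoeffding's inequality gives two bounds:

- If $j$ is invalid, Step 3 is entered with probability at most $\varepsilon e^{-j^2}$.
- If $p(s_j)\le\delta/8$, the algorithm continues with probability at most $\varepsilon e^{-j^2}$.

The algorithm thus stops at an invalid round with probability at most $\varepsilon\sum_{j\ge1}e^{-j^2}\le\varepsilon/2$. At a valid round, Algorithm 1 is exact, and by Markov's inequality it is aborted with probability at most $\varepsilon/2$. The total error is at most $\varepsilon$.

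Conditionally on reaching round $j$, Step 3 costs at most $2N(M_j)$ queries in expectation. For valid $j$ this follows from Section 4. For invalid $j$ it follows from the cutoff and the first bound above. So round $j$ has conditional expected cost at most
$$e^{O(\kappa^2)}(D2^j)^{O(\kappa)}\log(1/\varepsilon).$$

Let $j_*$ be the first $j$ with $s_j\le\delta^4/M$. By Corollary 10, a round $j>j_*$ is reached with probability at most $e^{-(j-1)^2}$. We have $2^{j_*}=e^{O(\kappa)}M$ and $\sum_j2^{O(\kappa)j}e^{-(j-1)^2}=e^{O(\kappa^2)}$. Also $D\le2\kappa^2M$ by Lemma 5(b). Summing over $j$ gives the stated cost. ∎

## 6 The lower bound

Let $c_1\in(0,1)$ be a small universal constant, and take $C$ in Theorem 3 large in terms of $c_1$. With symbols local to this section, set
$$k=\min\{d,\lfloor c_1L\rfloor\},\qquad J=\min\Big\{\lfloor c_1L\rfloor,\Big\lfloor\log_4\frac1{32\varepsilon}\Big\rfloor\Big\},\qquad R^2=\frac{2^JM}{L^2}.$$
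Let $n$ be the largest integer with $3^n\le R/(5L^2)$. Since $M\ge L^7$ and $L$ is large,
$$9^n\ge\frac{2^JM}{225L^6}\ge2^JM^{1/8}.\tag{11}$$

We construct distributions on $\mathbb R^k$ and append $d-k$ independent standard Gaussian coordinates. These coordinates preserve Assumption 1 and add at most $d\le M/2$ to the second moment. Write $\phi_v$ for the density of $\mathcal N(0,vI)$.

### 6.1 Doubling weights

A positive bounded function $w$ on $\mathbb R^k$ is *$a$-doubling* if $w*\phi_{2v}\le e^a\,w*\phi_v$ pointwise for every $v>0$. The following facts are immediate.

- Sums and translates of $a$-doubling functions are $a$-doubling.
- The constants add under tensor products.
- If $w$ is $a$-doubling and $\operatorname{osc}\log(w'/w)\le b$, then $w'$ is $(a+b)$-doubling.

**Lemma 16.** Let $w$ be $a$-doubling with $a\ge0$. Under the density proportional to $w(x)\phi_v(x-y)$, we have $\mathbf E\|X-y\|^2\le(4a+2k)v$. If in addition $\mu\propto w\phi_{R^2}$ has a $C^2$ and $1$-smooth potential, then $\mu$ satisfies Assumption 1 with constant $12a+6k$.

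*Proof.* We have
$$\mathbf Ee^{\|X-y\|^2/(4v)}=2^{k/2}\frac{(w*\phi_{2v})(y)}{(w*\phi_v)(y)}\le e^{a+k/2}.$$
Jensen's inequality gives the first claim.

Every $\nu_{s,\theta}$ has this form with $v=(s+R^{-2})^{-1}\le1/s$. For $s\le2$, the matrix in (1) therefore has norm at most $3(4a+2k)$. For $s>2$, the potential of $\nu_{s,\theta}$ has Hessian between $(s-1)I$ and $(s+1)I$. The Cramér–Rao and Brascamp–Lieb inequalities put its covariance between $I/(s+1)$ and $I/(s-1)$. The matrix in (1) then has norm at most $3$. ∎

### 6.2 The hard instances

Define the Riesz product
$$\omega(y)=\prod_{j=0}^{n-1}\Big(1+\frac12\cos\frac y{3^jL}\Big).$$
It has period $\lambda=2\pi3^{n-1}L\le R/(2L)$. For $z\in[0,\lambda]^k$, let $\Phi_z(x)=\prod_{i=1}^k\omega(x_i-z_i)$.

**Lemma 17.** Over a period, $\omega$ has mean $1$ and $\sqrt\omega$ has mean at most $e^{-n/128}$. The function $\Phi_z$ is $O(k)$-doubling, and
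$$\frac12\le\int\Phi_z\phi_{R^2}\le2,\qquad\int\sqrt{\Phi_z}\,\phi_{R^2}\le2e^{-nk/128}.\tag{12}$$

*Proof.* A sum $\sum_ja_j3^j$ with integers $|a_j|\le2$ vanishes only if all $a_j$ vanish. Consider a product of trigonometric polynomials of degree at most two, one in each variable $y/(3^jL)$. Its mean is therefore the product of their means. This shows that $\omega$ has mean one. Together with $\sqrt{1+u}\le1+u/2-u^2/16$ for $|u|\le1/2$, it bounds the mean of $\sqrt\omega$ by $(1-1/128)^n$.

For the doubling property, fix $y$ and $\sigma=\sqrt v$. The factors of $\omega$ with period at most $\sigma$ have a product of mean one and period at most $\sigma$. Its integral over any interval of length $\sigma$ lies in $[\sigma/2,2\sigma]$. The logarithm of the product of the remaining factors is $(3\pi/\sigma)$-Lipschitz. For $I_m=[y+m\sigma,y+(m+1)\sigma]$, it follows that
$$\int_{I_m}\omega\le4e^{3\pi(|m|+1)}\int_{I_0}\omega.$$
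Summing against the Gaussian weights gives $(\omega*\phi_{2v})(y)=O(\sigma^{-1}\int_{I_0}\omega)=O((\omega*\phi_v)(y))$. So $\omega$ is $O(1)$-doubling and $\Phi_z$ is $O(k)$-doubling.

Finally, let $f\ge0$ be $\lambda$-periodic on $\mathbb R$ with mean $\bar f$. Then $f-\bar f$ has an antiderivative bounded by $\lambda\bar f$. Integration by parts gives
$$\Big|\int f\phi_{R^2}-\bar f\Big|\le\frac{\lambda\bar f}R\le\frac{\bar f}{2k}.$$
Applying this in each coordinate proves (12). ∎

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put
$$\widetilde\Phi_z=\Phi_z\,\chi(\log\Phi_z),\qquad\psi_j=\frac{\phi_{2^{-j}R^2}}{\phi_{R^2}},\qquad\Psi=\sum_{j=0}^J4^j\psi_j.$$
Our instances are
$$\mu_*\propto\Psi\phi_{R^2},\qquad\mu_z\propto(\Psi+\widetilde\Phi_z)\phi_{R^2}.$$
The oracle uses the negative logarithms of these unnormalized densities. The two potentials agree outside the closed set $\mathcal A_z=\{\Phi_z\ge1\}$.

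**Lemma 18.** The distributions $\mu_*$ and $\mu_z$ satisfy Assumption 1 and have second moment at most $M/2$ on $\mathbb R^k$. Moreover, $\mu_z(\mathcal A_z)\ge4^{-J}/16$.

*Proof.* Let $w$ denote either $\Psi$ or $\Psi+\widetilde\Phi_z$. We have $\psi_0=1$, and for $j\ge1$,
$$\psi_j=2^{jk/2}e^{-\|x\|^2/(2u_j)},\qquad u_j=\frac{R^2}{2^j-1}\ge L^5.$$

*Doubling.* Let $\Psi'=1+(2\pi R^2)^{k/2}\sum_{j=1}^J\phi_{u_j}$. Then $\Psi'\le\Psi\le4^J2^{k/2}\Psi'$. Fix $v>0$ and $j\ge1$.

- If $u_j+v>R^2=u_1$, then $(2\pi R^2)^{k/2}\phi_{u_j+2v}\le1$.
- Otherwise, take the smallest $u_i\ge u_j+v$. Consecutive $u_i$ differ by a factor of at most three, so $u_j+2v\le u_i+v\le3(u_j+2v)$. Hence $\phi_{u_j+2v}\le3^{k/2}\phi_{u_i+v}$.

Each of the $J+1$ terms of $\Psi'*\phi_{2v}$ is thus at most $3^{k/2}\,\Psi'*\phi_v$. So $\Psi$ is $O(k+J)$-doubling. Since $\Psi\ge1$ and $\Phi_z-e\le\widetilde\Phi_z\le\Phi_z$,
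$$\Psi+\widetilde\Phi_z\le\Psi+\Phi_z\le4(\Psi+\widetilde\Phi_z).\tag{13}$$
With Lemma 17, this shows that $w$ is $O(k+J)$-doubling in both cases.

*Smoothness.* We use $\|\nabla^2\log w\|\le\|\nabla^2w\|/w+\|\nabla w\|^2/w^2$. For $j\ge1$, let $p_j=4^j\psi_j/w$ and $y_j=\|x\|^2/u_j$. Then $\sum_jp_j\le1$, and comparison with the preceding term of $\Psi$ gives
$$p_j\le\frac{4\psi_j}{\psi_{j-1}}\le e^{k-y_j/4}.$$
Hence $p_jy_j\le4k$, and
$$\frac{\|\nabla^2\Psi\|}w+\frac{\|\nabla\Psi\|^2}{w^2}\le\sum_{j=1}^J\frac{p_j(1+2y_j)}{u_j}=O(kJ/L^5).$$

Next, $\|\nabla\log\Phi_z\|^2=O(k/L^2)$ and $\|\nabla^2\log\Phi_z\|=O(1/L^2)$. The first two derivatives of $e^u\chi(u)$ are $O(e^u)$. When $w=\Psi+\widetilde\Phi_z$, (13) gives $\Phi_z\le4w$, so
$$\frac{\|\nabla^2\widetilde\Phi_z\|}w+\frac{\|\nabla\widetilde\Phi_z\|^2}{w^2}=O(1/L).$$
The factor $\phi_{R^2}$ contributes $R^{-2}$ to the Hessian. All the potentials are therefore $1$-smooth for large $L$. Lemma 16 gives Assumption 1 with constant $O(k+J)=O(c_1L)$, which is at most $L$ for small $c_1$.

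*Mass and moment.* By (12), for large $k$,
$$2\ge\int\widetilde\Phi_z\phi_{R^2}\ge\int\big(\Phi_z-\sqrt e\sqrt{\Phi_z}\big)\phi_{R^2}\ge\frac14.$$
So the normalizing constants lie in $[4^J,4^{J+1}]$. Since $\widetilde\Phi_z$ vanishes outside $\mathcal A_z$, we get $\mu_z(\mathcal A_z)\ge4^{-J}/16$.

By Lemmas 16 and 17, $\int\|x\|^2\Phi_z\phi_{R^2}=O(kR^2)$. The second moments are therefore at most
$$4^{-J}\Big(\sum_{j=0}^J2^jkR^2+O(kR^2)\Big)=O(k2^{-J}R^2)=O(M/L)\le M/2.\qquad∎$$

### 6.3 Proof of Theorem 3

Extend the instances to $\mathbb R^d$, and replace $\mathcal A_z$ by $\mathcal A_z\times\mathbb R^{d-k}$. Consider an algorithm with error at most $\varepsilon$ and at most $N$ expected queries on every admissible target. Let $z$ be uniform on $[0,\lambda]^k$, independently of the algorithm's randomness. For each fixed $x$, Lemma 17 gives
$$\Pr_z[x\in\mathcal A_z]\le\mathbf E_z\sqrt{\Phi_z(x)}\le e^{-nk/128}.$$

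Run the algorithm on $\mu_*$. This run does not depend on $z$. The probability that one of its queries or its output lies in $\mathcal A_z$ is therefore at most $(N+1)e^{-nk/128}$. If this does not happen, the run on $\mu_z$ with the same randomness is identical, and its output lies outside $\mathcal A_z$.

On the other hand, for every $z$, the output on $\mu_z$ lies in $\mathcal A_z$ with probability at least $4^{-J}/16-\varepsilon\ge4^{-J}/32$. Hence
$$N+1\ge\frac{4^{-J}e^{nk/128}}{32}.$$
By (11), $4^J\le81^n$ and $n\ge1$. For large $k$, we conclude that $\log N\ge nk/256$. Finally, $k=\Omega(\min\{d,L\})$, and (11) gives
$$n=\Omega(\log M+J)=\Omega\big(\log M+\min\{L,\log(1/\varepsilon)\}\big).\qquad∎$$

## A The initialization bounds

*Proof of Lemma 5.* (a) By smoothness,
$$1\ge\nu(x)\int e^{-\langle\nabla U(x),y\rangle-\kappa\|y\|^2/2}\,\mathrm dy\ge\nu(x)(2\pi/\kappa)^{d/2}.$$

(b) The gradient of $U$ grows at most linearly and the second moment is finite. Integration by parts therefore gives $\mathbf E\nabla U(X)=0$, so $\|\nabla U(0)\|\le\kappa\mathbf E\|X\|\le\kappa\sqrt M$. With $b=\mathbf EX$, it also gives
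$$d=\mathbf E\langle X-b,\nabla U(X)-\nabla U(b)\rangle\le\kappa M.$$

(c) The centered ball of radius $\sqrt{2M}$ has mass at least $1/2$ and volume at most $(8M)^{d/2}$. On this ball, (b) and smoothness give $U\ge U(0)-3\kappa M$. Hence $\frac12\le\nu(0)e^{3\kappa M}(8M)^{d/2}$.

(d) By (b) and smoothness, $U(x)\le U(0)+\kappa M/2+\kappa\|x\|^2$. The Gaussian density is thus at most
$$\kappa^{d/2}e^{-\kappa\|x\|^2}\le\kappa^{d/2}e^{\kappa M/2}\,\nu(x)/\nu(0).$$
Now apply (c). ∎

## B The convergence and implementation of the restricted Gaussian dynamics

*Proof of Lemma 7.* Let $f_0=\nu_0/\nu$. By reversibility, the density of $\nu_0\mathbf P^i$ with respect to $\nu$ is $f_i=\mathbf P^if_0$, which takes values in $[0,W]$. Jensen's inequality and the law of total variance give
$$\operatorname{Var}_\nu(\mathbf Pf)\le\operatorname{Var}\big(\mathbf E[f(X)\mid TX+B(T)]\big)=\operatorname{Var}_\nu f-\mathcal E_T^\nu(f).$$
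So $v_i=\operatorname{Var}_\nu f_i$ satisfies $v_{i+1}\le(1-1/\tau)v_i+\zeta W^2/\tau$. Hence $v_n\le(e^{-n/\tau}+\zeta)W^2$, and the total variation distance is at most $\sqrt{v_n}/2$.

We implement a step by rejection sampling, following [LC23]. Let $U$ be the potential of $\nu$. From $x$, put $y=x+Z/\sqrt T$. We must sample from the density proportional to $e^{-U_y}$, where $U_y(w)=U(w)+T\|w-y\|^2/2$.

Starting from $w=y$, iterate $w\leftarrow y-\nabla U(w)/T$. Each iteration multiplies $\|\nabla U_y(w)\|$ by at most $\kappa/T\le1/2$. After $O(\log(2+\|\nabla U(y)\|))$ queries, we have $\|\nabla U_y(w)\|\le1$. The lower bound
$$U_y(w+v)\ge U_y(w)+\langle\nabla U_y(w),v\rangle+\frac{T-\kappa}2\|v\|^2$$
gives a Gaussian envelope. The corresponding upper bound holds with $T+\kappa$ in place of $T-\kappa$. So the acceptance probability is at least
$$\Big(\frac{2d-1}{2d+1}\Big)^{d/2}e^{-1/2}\ge\frac13.$$

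Every iterate $x$ has law at most $W\nu$. By Lemma 5(b), $\mathbf E\|\nabla U(y)\|\le2W\kappa\sqrt M+\kappa$. Jensen's inequality then bounds the expected cost of each step by $O(\log(W\kappa M))$. ∎
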